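# Support-Aware Mirror Descent and the Oracle Complexity of Sparse Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods converge at a linear rate when the gradient noise shrinks near the solution, as it does in low-noise regression and in policy evaluation. When the solution is an $s$-sparse vector in $\mathbb R^d$, existing methods spend order $\kappa s\log d$ queries on every halving of the error, where $\kappa$ is the condition number. We show that the dimension has to be paid for only once. The proposed Support-Aware Mirror Descent algorithm reduces the error from $R$ to $\varepsilon$ with

$$O\Big(\kappa s\Big[\log\frac{ed}{s}+\log\frac R\varepsilon\Big]+\frac{\sigma^2 s\log(ed/s)}{\mu^2\varepsilon^2}\Big)$$

queries in expectation, where $\mu$ is the curvature and $\sigma$ is the noise level at the solution. We prove a matching lower bound, which determines the oracle complexity up to an absolute constant. The algorithm makes one pass over the data, uses $O(d)$ memory, and needs neither function values nor convexity.

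## 1 Introduction

Stochastic approximation (Robbins and Monro, 1951) locates an unknown parameter by repeatedly querying a point and receiving a noisy gradient. It is used to fit regression models on data streams, to evaluate policies in reinforcement learning, and to minimize functions from directional derivatives. In these tasks much of the noise comes from the learner's own error, so it decreases as the queries approach the solution. The iterates then converge linearly until they reach the noise level of the solution itself.

In high-dimensional applications the parameter often has only $s\ll d$ nonzero entries. Juditsky, Kulunchakov and Tsyntseus (2020) formulated this problem for smooth convex objectives. They proposed to restart mirror descent in stages, with hard thresholding between stages. In our notation, their method needs

$$O\Big(\kappa s\,\log d\cdot\log\frac R\varepsilon+\frac{\sigma^2s\log d}{\mu^2\varepsilon^2}\Big)\tag{1}$$

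queries. The composite and accelerated methods that followed (Ilandarideva et al., 2023a,b) have the same product of logarithms in their sample size.

When $\sigma=0$, this product is the entire cost. Each further digit of accuracy takes order $\kappa s\log d$ queries, whereas a learner who knows the support needs order $\kappa s$. To our knowledge, it has remained open whether an unknown support must slow down the rate in this way. One cannot simply find the support first, because its entries may lie at many scales. A small entry stays hidden in the noise until the larger ones have been estimated accurately.

We show that the product can be replaced by a sum, and that the sum is optimal. Our mirror map is Euclidean on the current estimate of the support and close to $\ell_1$ elsewhere. The factor $\log(d/s)$ then multiplies only the mass that the estimate has missed. This mass is unknown, so we choose the length of each stage by an observable test. Each nonzero entry lengthens the stages around its own scale, and its total contribution is a geometric series.

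Our contributions are the following.

- We give a one-pass algorithm that replaces $\log d\cdot\log(R/\varepsilon)$ in (1) by $\log(ed/s)+\log(R/\varepsilon)$. It needs only a second-moment bound on the gradients (Theorem 4.1).
- We prove that every term of this bound is necessary, even for quadratic objectives (Theorem 5.1).
- We apply the upper bound to generalized linear models, temporal-difference learning and optimization from directional derivatives, and extend it to low-rank matrices (Section 6).

### 1.1 Related Work

Agarwal, Negahban and Wainwright (2012) and Gaillard and Wintenberger (2017) developed multistage methods for sparse stochastic optimization, with stage lengths quadratic in $s$. We take the noise model and the alternation of restarts with hard thresholding from Juditsky et al. (2020). Mirror descent is due to Nemirovski and Yudin (1983), and its $p$-norm form was studied by Gentile (2003). Our test is related to that of Carmon and Hinder (2022), who tune a step size from the distance travelled and the observed gradient norms.

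In other problems the logarithm of the dimension is known to be payable once. Examples are tracking a small pool of experts (Bousquet and Warmuth, 2002) and the dual certificate of Candès and Plan (2011). For Fourier measurements, Nakos, Song and Wang (2019) met the product in (1) and reduced it to $s\log s\log d$ by reusing samples. Compressed sensing results, including those for bounded Riesz systems (Brugiapaglia et al., 2021), rely on stored linear measurements and do not apply to a general gradient oracle.

## 2 Settings and Assumptions

At time $t$ the learner chooses $\theta_t\in\mathbb R^d$ and receives a random vector $g_t\in\mathbb R^d$. Let $\mathcal F_{t-1}$ be the history before $g_t$ is drawn, including $\theta_t$. After $N$ queries, where $N$ may depend on the answers, the learner outputs an estimate $\hat\theta$ of an unknown vector $\beta$. Define

$$\Gamma_t=\big\langle\mathbb E[g_t\mid\mathcal F_{t-1}],\,\theta_t-\beta\big\rangle .$$

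The parameters $1\le s\le d$, $R>0$, $\nu\ge\mu>0$ and $\sigma\ge0$ below are known.

**A1. Sparsity.** $\|\beta\|_0\le s$ and $\|\beta\|_2\le R$.

**A2. Curvature.** $\Gamma_t\ge\mu\|\theta_t-\beta\|_2^2$.

**A3. State-dependent noise.** $\mathbb E\big[\|g_t\|_\infty^2\mid\mathcal F_{t-1}\big]\le\nu\Gamma_t+\sigma^2$.

Suppose $g_t$ is an unbiased gradient of a convex function $f$ minimized at $\beta$. Then $\Gamma_t\ge f(\theta_t)-f(\beta)$, so A2 follows from quadratic growth. If $f$ is smooth in the $\ell_1$ norm, A3 follows from a variance bound that is affine in $f(\theta_t)-f(\beta)$. Our setting thus contains the unconstrained case of Juditsky et al. (2020), up to absolute constants. In general the mean of $g_t$ need not be a gradient.

We write

$$\kappa=\nu/\mu,\qquad L=2+\log(d/s),\qquad p=L/(L-1)\in(1,2].$$

For $T\subseteq\{1,\dots,d\}$, the vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. The letter $C$ denotes an absolute constant whose value may change between uses.

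## 3 Support-Aware Mirror Descent

The analysis uses the following form of the uniform convexity of $\ell_p$.

**Lemma 3.1 (Ball, Carlen and Lieb, 1994).** *Let $1<p\le2$ and $\phi(x)=\|x\|_p^2$. Then $\phi$ is differentiable and*

$$\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle\ge(p-1)\|y-x\|_p^2 .$$

*The same holds for the Schatten $p$-norm of matrices.*

There are two obstacles to improving (1). (a) The usual $\ell_p$ mirror map charges a logarithm for every coordinate at every restart, including coordinates found long ago. (b) The learner does not know how much of $\beta$ it has missed, and hence how long a stage must be. Section 3.1 deals with (a) and Section 3.2 with (b).

### 3.1 A mirror map that remembers the support

For a set $T$ of $s$ indices, define

$$\psi(x)=\|x\|_{(T)}^2:=s\|x_T\|_2^2+L\,d^{2/L}\|x_{T^c}\|_p^2 .\tag{2}$$

Let $D(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$. Hölder's inequality gives $\|x\|_1\le d^{1/L}\|x\|_p$. Since $L(p-1)\ge1$, Lemma 3.1 yields

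$$D(y,x)\ge\|(y-x)_T\|_1^2+\|(y-x)_{T^c}\|_1^2\ge\tfrac12\|y-x\|_1^2.\tag{3}$$

In particular, $\|x\|_1\le\sqrt2\|x\|_{(T)}$. Because $\psi$ is a squared norm, $\langle\nabla\psi(x),x\rangle=2\psi(x)$ and $\langle\nabla\psi(x),y\rangle\le2\|x\|_{(T)}\|y\|_{(T)}$. Therefore

$$D(y,x)\ge\big(\|y\|_{(T)}-\|x\|_{(T)}\big)^2.\tag{4}$$

Given a center $c$ and a step size $\eta$, mirror descent runs

$$x_1=0,\qquad\theta_t=c+x_t,\qquad\nabla\psi(x_{t+1})=\nabla\psi(x_t)-\eta g_t .\tag{5}$$

Each step takes $O(d)$ operations. With $z=-\eta\sum_{i\le t}g_i$, the $j$-th entry of $x_{t+1}$ is $z_j/(2s)$ for $j\in T$. For $j\notin T$ it is

$$\frac{\operatorname{sign}(z_j)\,|z_j|^{L-1}\,\|z_{T^c}\|_L^{2-L}}{2Ld^{2/L}},$$

read as zero when $z_{T^c}=0$.

### 3.2 Trials with a budget

A *trial* of length $n$ and budget $B$ runs (5) for $t=1,\dots,n$. It is *aborted* at the first $t$ for which

$$\|x_{t+1}\|_{(T)}^2+\eta^2\sum_{i\le t}\|g_i\|_\infty^2>B^2 .\tag{6}$$

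Otherwise it is *completed*.

We will show that a trial is likely to be completed when $B$ is large compared with $A:=\|\beta-c\|_{(T)}$ and the noise. We will also show that completion is informative when $B$ is much smaller than $A$. The usual bound for mirror descent contains $A^2$. On a completed trial, (4) replaces this term by $2AB$.

### 3.3 Support-Aware Mirror Descent algorithm

Each stage doubles the length and the budget together until a trial is completed. We have not optimized the constant $K$.

> **Algorithm 1: Support-Aware Mirror Descent**
>
> Input: $s,R,\mu,\nu,\sigma$ and $\varepsilon\in(0,R]$.
>
> Set $K=56000$ and $\hat\theta_0=0$. Let $m$ be the least integer with $KL\,4^{-m}R^2\le\varepsilon^2$.
>
> For $k=0,1,\dots,m$:
>
> 1. Set $\rho_k=2^{-k}R$, $\ \eta_k=\min\{1/(2\nu),\,L\mu\rho_k^2/\sigma^2\}$ and $b_k=\lceil Ks/(\mu\eta_k)\rceil$. If $\sigma=0$, take $\eta_k=1/(2\nu)$.
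> 2. Let $T$ index the $s$ entries of $\hat\theta_k$ of largest magnitude, and set $c=(\hat\theta_k)_T$.
> 3. For $u=1,2,4,\dots$, run a fresh trial with step size $\eta_k$, length $ub_k$ and budget $u\sqrt s\rho_k$. Stop at the first completed trial.
> 4. Let $\hat\theta_{k+1}$ be the average of the queries of that trial.
>
> Output $\hat\theta=\hat\theta_{m+1}$.

## 4 Complexity analysis

Define

$$N^*=\kappa s\Big(L+\log\frac R\varepsilon\Big)+\frac{\sigma^2sL}{\mu^2\varepsilon^2}.$$

**Theorem 4.1.** *Under A1, A2 and A3, Algorithm 1 terminates almost surely and satisfies*

$$\mathbb E\|\hat\theta-\beta\|_2^2\le\varepsilon^2,\qquad\mathbb E N\le CN^*.$$

*If $g_t$ is an unbiased gradient of a convex function $f$, then also $\mathbb Ef(\hat\theta)-f(\beta)\le\mu\varepsilon^2$.*

The standard majority argument (Nemirovski and Yudin, 1983) gives a deterministic query limit. Run the algorithm with accuracy $\varepsilon/10$, and stop with output $0$ if it exceeds ten times the bound on $\mathbb EN$. By Markov's inequality, the output is within $\varepsilon/3$ of $\beta$ with probability at least $0.81$. Repeat this $O(\log(2/\delta))$ times, and return an output that lies within $2\varepsilon/3$ of more than half of the outputs. The result is within $\varepsilon$ of $\beta$ with probability at least $1-\delta$, using at most $CN^*\log(2/\delta)$ queries.

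### 4.1 Sketch of proof for Theorem 4.1

The proof rests on three lemmas. All details are in the Supplementary Material.

The first lemma bounds the distance from the center to $\beta$. For $\tau>0$, let

$$s(\tau)=\sum_j\frac{|\beta_j|}{\tau}\,\mathbf 1\{|\beta_j|\le\tau\}.$$

This is a weighted count of the entries at or below the scale $\tau$.

**Lemma 4.2.** *Let $T$ index the $s$ entries of $\theta$ of largest magnitude. Put $v=\beta-\theta_T$ and $\Delta=\|\theta-\beta\|_2$. Then $\|v\|_1^2\le8s\Delta^2$, and for every $\tau>0$,*

$$\|v\|_{(T)}\le10\sqrt s\,\Delta+4\sqrt L\,\big(\tau\,s(\tau)+4\Delta^2/\tau\big).$$

The second lemma describes a single trial.

**Lemma 4.3.** *Consider a trial with $\eta\le1/(2\nu)$. Let $v=\beta-c$ and $A=\|v\|_{(T)}$, and let $\mathcal C$ be the event that the trial is completed. Conditionally on the history before the trial,*

$$\mathbb P(\mathcal C^c)\le\frac{4A^2+2n\eta^2\sigma^2}{B^2},\tag{7}$$

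$$\eta\,\mathbb E\Big[\mathbf 1_{\mathcal C}\sum_{t=1}^n\Gamma_t\Big]\le9B^2+4\|v\|_1^2+\big(4AB+2n\eta^2\sigma^2\big)\,\mathbb P(\mathcal C).\tag{8}$$

For stage $k$, set $\tau_k=\rho_k\sqrt{L/s}$ and

$$a_k=\frac{\|\hat\theta_k-\beta\|_2^2}{\rho_k^2},\qquad\omega_k=\frac{b_k\eta_k^2\sigma^2}{s\rho_k^2},\qquad w_k=1+\frac{L\,s(\tau_k)}{s}+\omega_k .$$

Of these, only $a_k$ is random. Let $N_k$ be the number of queries in the stage, and let $\bar\Gamma_k$ be the average of $\Gamma_t$ over its completed trial.

**Lemma 4.4.** *Conditionally on the history before stage $k$, the stage ends almost surely, and*

$$\mathbb EN_k\le756\,b_k(a_k+w_k),\qquad\mathbb E\bar\Gamma_k\le\frac{\mu\rho_k^2}{8}(a_k+w_k),\qquad\mathbb Ea_{k+1}\le\frac{a_k+w_k}{2}.$$

The actual error may therefore exceed the nominal radius $\rho_k$, but the excess decays geometrically. The total cost is governed by $\sum_kw_k$. For a fixed nonzero $\beta_j$, the ratio $|\beta_j|/\tau_k$ doubles at each stage and is counted only while it is at most $1$. Hence

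$$\sum_{k\ge0}s(\tau_k)\le2s.\tag{9}$$

The middle term of $w_k$ thus sums to at most $2L$, however many stages are run. This is what turns the product in (1) into a sum.

## 5 Lower bound

**Theorem 5.1.** *Let $\nu\ge4\mu$ and $R\ge1024\,\varepsilon$. Suppose that a learner satisfies $\mathbb P(\|\hat\theta-\beta\|_2\le\varepsilon)\ge1/2$ on every instance obeying A1, A2 and A3. Then $\mathbb EN\ge N^*/C$ on some such instance, in which $g_t$ is an unbiased gradient of $\frac\mu2\|\theta-\beta\|_2^2$.*

The proof uses coin-flip oracles and Fano's method, following Agarwal, Bartlett, Ravikumar and Wainwright (2012) and Raginsky and Rakhlin (2011). The term containing $\sigma$ is the usual price of sparse estimation. For the other terms, the noise must vanish at $\beta$, so its size leaks the distance to $\beta$. We round that distance to a power of two and encode it relative to the best query so far. This keeps the total leak small.

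Theorem 4.1, applied with accuracy $\varepsilon/2$, and Theorem 5.1 together show that the oracle complexity is $\Theta(N^*)$.

## 6 Examples

In each example we write $\Gamma$ for the value of $\Gamma_t$ at a query $\theta$.

**Generalized linear models.** Let $(x,y)$ be i.i.d. with $\|x\|_\infty\le1$, $\mathbb Exx^\top\succeq\alpha I$ and $\mathbb E[y\mid x]=\varphi(x^\top\beta)$. Assume that $\varphi$ is nondecreasing and $1$-Lipschitz, and that $\mathbb E(y-\varphi(x^\top\beta))^2\le\sigma^2$. For $g=(\varphi(x^\top\theta)-y)x$,

$$\mathbb E\|g\|_\infty^2\le\mathbb E\big(\varphi(x^\top\theta)-\varphi(x^\top\beta)\big)^2+\sigma^2\le\Gamma+\sigma^2 .$$

So A3 holds with $\nu=1$. If $\varphi$ has slope at least $\gamma>0$, A2 holds with $\mu=\gamma\alpha$. If $\varphi$ is the ReLU and $x$ is symmetric, then $\mathbb Eg=\frac12\mathbb E[xx^\top](\theta-\beta)$, and A2 holds with $\mu=\alpha/2$.

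**Temporal-difference learning.** Draw independent transitions $(S,r,S')$ of a Markov reward process with discount $\gamma<1$, where $S$ is stationary. Suppose the value function is $x(S)^\top\beta$, with $\|x(S)\|_\infty\le1$ and $\mathbb Ex(S)x(S)^\top\succeq\alpha I$. Take

$$g=\big(x(S)^\top\theta-r-\gamma x(S')^\top\theta\big)x(S).$$

With $F(S)=x(S)^\top(\theta-\beta)$, stationarity gives

$$\Gamma=\mathbb E\big[F(S)^2-\gamma F(S)F(S')\big]\ge(1-\gamma)\alpha\|\theta-\beta\|_2^2,\qquad\mathbb E\big(F(S)-\gamma F(S')\big)^2\le2\Gamma .$$

The assumptions hold with $\mu=(1-\gamma)\alpha$, $\nu=4$, and $\sigma^2$ equal to twice the mean squared temporal difference at $\beta$.

**Directional derivatives.** Let $f$ be $\mu$-strongly convex and $\nu$-smooth in the Euclidean norm, with an $s$-sparse minimizer. Take $g=\langle\nabla f(\theta),z\rangle z$ for a uniform sign vector $z$. Co-coercivity gives $\mathbb E\|g\|_\infty^2=\|\nabla f(\theta)\|_2^2\le\nu\Gamma$. Hence $O(\kappa s(L+\log(R/\varepsilon)))$ directional derivatives suffice in expectation. The gradients need not be sparse.

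The upper bound also extends to matrices.

**Corollary 6.1.** *Let $\beta\in\mathbb R^{d\times d'}$ with $d\le d'$. The error and query bounds of Theorem 4.1 are attainable when $\|\cdot\|_0$ is read as the rank and every $\ell_q$ norm as the Schatten $q$-norm.*

## 7 Concluding remarks

We have determined the oracle complexity of sparse stochastic optimization with state-dependent noise. In the linearly convergent regime, not knowing the support adds order $\kappa s\log(d/s)$ queries once. The cost of each further digit of accuracy does not depend on $d$.

The lower bound concerns a general oracle. Special models can be easier, such as noiseless linear measurements that are all stored. We have also assumed that queries are unconstrained, and we do not claim that the factor $\log(2/\delta)$ in the high-probability version is optimal.

## References

- A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright (2012). Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*.
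- A. Agarwal, S. Negahban and M. Wainwright (2012). Stochastic optimization and sparse statistical recovery: optimal algorithms for high dimensions. *NeurIPS*.
- K. Ball, E. Carlen and E. Lieb (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*
- O. Bousquet and M. Warmuth (2002). Tracking a small set of experts by mixing past posteriors. *JMLR*.
- S. Brugiapaglia, S. Dirksen, H. C. Jung and H. Rauhut (2021). Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.*
- E. Candès and Y. Plan (2011). A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*.
- Y. Carmon and O. Hinder (2022). Making SGD parameter-free. *COLT*.
- P. Gaillard and O. Wintenberger (2017). Sparse accelerated exponential weights. *AISTATS*.
- C. Gentile (2003). The robustness of the $p$-norm algorithms. *Machine Learning*.
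- S. Ilandarideva, Y. Bekri, A. Juditsky and V. Perchet (2023a). Stochastic mirror descent for large-scale sparse recovery. *AISTATS*.
- S. Ilandarideva, A. Juditsky, G. Lan and T. Li (2023b). Accelerated stochastic approximation with state-dependent noise. arXiv preprint.
- A. Juditsky, A. Kulunchakov and H. Tsyntseus (2020). Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.
- V. Nakos, Z. Song and Z. Wang (2019). (Nearly) sample-optimal sparse Fourier transform in any dimension; RIPless and filterless. *FOCS*.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- M. Raginsky and A. Rakhlin (2011). Information-based complexity, feedback and dynamics in convex programming. *IEEE Trans. Inf. Theory*.
- H. Robbins and S. Monro (1951). A stochastic approximation method. *Ann. Math. Statist.*

# Supplementary Material

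## A Proof of Lemma 4.2

The vector $\theta_T$ is a closest $s$-sparse vector to $\theta$. Hence $\|\theta-\theta_T\|_2\le\Delta$ and $\|v\|_2\le2\Delta$. Since $v$ has at most $2s$ nonzero entries, $\|v\|_1^2\le8s\Delta^2$.

For any $y$, interpolation gives $\|y\|_p\le\|y\|_1^{1-2/L}\|y\|_2^{2/L}$. We also have $d^{1/L}\le e\,s^{1/L}$ and $eL^{1/L}\le e^{1+1/e}<4$. Therefore

$$d^{1/L}\|y\|_p\le eL^{1/L}\,\|y\|_1^{1-2/L}\big(\sqrt{s/L}\,\|y\|_2\big)^{2/L}\le4\big(\|y\|_1+\sqrt{s/L}\,\|y\|_2\big).$$

Apply this to $y=v_{T^c}=\beta_{T^c}$. By (2),

$$\|v\|_{(T)}\le\sqrt s\big(\|v_T\|_2+4\|v_{T^c}\|_2\big)+4\sqrt L\,\|\beta_{T^c}\|_1\le10\sqrt s\,\Delta+4\sqrt L\,\|\beta_{T^c}\|_1 .$$

Finally, $|\beta_j|\le\beta_j^2/\tau$ whenever $|\beta_j|>\tau$. Thus

$$\|\beta_{T^c}\|_1\le\tau s(\tau)+\|\beta_{T^c}\|_2^2/\tau\le\tau s(\tau)+4\Delta^2/\tau.\tag{10}$$

Substituting (10) into the previous display completes the proof. ∎

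## B Proof of Lemma 4.3

Let $\xi_t=\langle g_t,\theta_t-\beta\rangle=\langle g_t,x_t-v\rangle$, so that $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=\Gamma_t$. The three-point identity for $D$, followed by (3) and Hölder's inequality, gives

$$\begin{aligned}D(v,x_{t+1})&=D(v,x_t)-\eta\xi_t+\eta\langle g_t,x_t-x_{t+1}\rangle-D(x_{t+1},x_t)\\&\le D(v,x_t)-\eta\xi_t+\tfrac12\eta^2\|g_t\|_\infty^2 .\end{aligned}\tag{11}$$

**Proof of (7).** Define

$$Y_t=D(v,x_{t+1})+\tfrac12\eta^2\sum_{i\le t}\|g_i\|_\infty^2\ge0,\qquad Y_0=A^2 .$$

While the trial runs, (11), A3 and $\Gamma_t\ge0$ give

$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\le Y_{t-1}-\eta\Gamma_t+\eta^2(\nu\Gamma_t+\sigma^2)\le Y_{t-1}+\eta^2\sigma^2 .$$

The last step $t^*\le n$ of the trial is a stopping time, so $\mathbb EY_{t^*}\le A^2+n\eta^2\sigma^2$. By (4), $\|x_{t+1}\|_{(T)}^2\le2A^2+2D(v,x_{t+1})$. An abort therefore implies $2A^2+2Y_{t^*}>B^2$. Markov's inequality proves (7).

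**Proof of (8).** Let $H=\sqrt2B+\|v\|_1$. If step $t$ is executed, then $\|x_t\|_{(T)}\le B$, and hence $\|\theta_t-\beta\|_1\le H$. Put $y_t=\eta\xi_t/H^2$, so that $|y_t|\le\eta\|g_t\|_\infty/H$. If step $t$ does not abort, (6) gives $\eta\|g_t\|_\infty\le B$, and so $|y_t|\le1$.

The polynomial $1-y+y^2$ is positive on $\mathbb R$ and at least $e^{-y}$ on $[-1,1]$. Consequently,

$$\begin{aligned}\mathbb E\big[e^{-y_t}\mathbf 1\{\text{no abort at }t\}\mid\mathcal F_{t-1}\big]&\le1-\frac{\eta\Gamma_t}{H^2}+\frac{\eta^2(\nu\Gamma_t+\sigma^2)}{H^2}\\&\le\exp\Big(-\frac{\eta\Gamma_t/2-\eta^2\sigma^2}{H^2}\Big),\end{aligned}$$

where we used $\eta\nu\le1/2$. On $\mathcal C$, define

$$Z=H^{-2}\sum_{t=1}^n\big(\tfrac12\eta\Gamma_t-\eta^2\sigma^2-\eta\xi_t\big).$$

Since $\Gamma_t$ is $\mathcal F_{t-1}$-measurable, successive conditioning gives $\mathbb E[e^Z\mathbf 1_{\mathcal C}]\le1$. Hence $\mathbb E[\max(Z,0)\mathbf 1_{\mathcal C}]\le1$.

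On $\mathcal C$, summing (11) and using (4) gives

$$\eta\sum_{t=1}^n\xi_t\le A^2-\big(A-\|x_{n+1}\|_{(T)}\big)^2+\tfrac12B^2\le2AB+\tfrac12B^2 .$$

Therefore, on $\mathcal C$,

$$\eta\sum_{t=1}^n\Gamma_t\le2H^2\max(Z,0)+B^2+4AB+2n\eta^2\sigma^2 .$$

Take expectations and use $H^2\le4B^2+2\|v\|_1^2$ to obtain (8). ∎

## C Proof of Lemma 4.4

We drop the index $k$ and write $r=\sqrt s\rho$. All trials of the stage share the same $v$ and $A$. Lemma 4.2 with $\tau=\rho\sqrt{L/s}$ gives $\|v\|_1^2\le8ar^2$ and

$$\frac Ar\le10\sqrt a+\frac{4Ls(\tau)}s+16a\le5+21a+\frac{4Ls(\tau)}s .$$

It follows that

$$u^*:=1+6A/r+16\omega\le126(a+w).$$

**Number of queries.** The trial with multiplier $u$ has $B=ur$ and $n\eta^2\sigma^2=u\omega r^2$. By (7), it is aborted with conditional probability at most $4A^2/(ur)^2+2\omega/u$. For $u\ge u^*$ this is at most $\frac19+\frac18<\frac14$, so the stage ends almost surely.

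Let $W$ be the sum of the multipliers of all trials started. Let $u_0<2u^*$ be the least power of two that is at least $u^*$. Then

$$\mathbb EW\le u_0+\sum_{j\ge0}2^ju_0\,4^{-j}=3u_0\le6u^* .$$

The stage makes at most $bW$ queries, which proves the first claim.

**Accuracy.** Divide (8) by $u$. For the trial with multiplier $u$, this gives

$$\eta b\;\mathbb E\Big[\mathbf 1_{\mathcal C}\,\frac1n\sum_{t=1}^n\Gamma_t\Big]\le9ur^2+\frac{4\|v\|_1^2}{u}+\big(4Ar+2\omega r^2\big)\mathbb P(\mathcal C).$$

Multiply by the indicator that this trial is started, take expectations, and sum over $u=1,2,4,\dots$. Exactly one trial is completed, and $\sum_u1/u=2$. Hence

$$\eta b\,\mathbb E\bar\Gamma\le9r^2\,\mathbb EW+8\|v\|_1^2+4Ar+2\omega r^2\le(55u^*+64a)\,r^2\le7000\,(a+w)\,r^2 .$$

Since $\eta b\ge Ks/\mu$ and $K=56000$, the second claim follows.

By A2 and convexity of the squared norm,

$$\mu\|\hat\theta_{k+1}-\beta\|_2^2\le\bar\Gamma_k.\tag{12}$$

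Together with $\rho_{k+1}^2=\rho_k^2/4$, this proves the third claim. ∎

## D Proof of Theorem 4.1

Let $V_k=s\sigma^2/(\mu\rho_k)^2$. Since $\kappa s\le b_k\le2Ks/(\mu\eta_k)$, the definition of $\eta_k$ gives

$$b_k\le4K\kappa s+\frac{2KV_k}{L},\qquad\omega_k\le2KL,\qquad\kappa s\,\omega_k\le b_k\omega_k\le4K^2V_k.\tag{13}$$

Because $s(\tau_k)\le s$, we have $w_k\le3KL$. Also $a_0\le1$. Lemma 4.4 and induction then give $\mathbb Ea_k\le3KL$. Thus $q_k:=\mathbb Ea_k+w_k$ is at most $6KL$.

**Error.** By Lemma 4.4 and the choice of $m$,

$$\mathbb E\bar\Gamma_m\le\mu\rho_m^2q_m/8\le\mu KL\rho_m^2\le\mu\varepsilon^2 .$$

The bound on $\mathbb E\|\hat\theta-\beta\|_2^2$ follows from (12). In the convex case, $f(\theta_t)-f(\beta)\le\Gamma_t$, so Jensen's inequality gives $f(\hat\theta)-f(\beta)\le\bar\Gamma_m$.

**Queries.** All sums below run over $0\le k\le m$. Summing $\mathbb Ea_{k+1}\le q_k/2$ gives

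$$\sum q_k\le1+\tfrac12\sum q_k+\sum w_k .$$

Since $w_k\ge1$, it follows that $\sum q_k\le4\sum w_k$. By Lemma 4.4, (13) and (9),

$$\begin{aligned}\mathbb EN\le756\sum b_kq_k&\le C\kappa s\sum w_k+C\sum V_k\\&\le C\kappa s\,(m+1+2L)+C\sum V_k .\end{aligned}$$

Minimality of $m$ gives $\rho_m^2>\varepsilon^2/(4KL)$. Hence $m+1\le C(L+\log(R/\varepsilon))$, and

$$\sum V_k\le\tfrac43V_m\le\frac{C\sigma^2sL}{\mu^2\varepsilon^2}.$$

This proves $\mathbb EN\le CN^*$. ∎

## E Proof of Theorem 5.1

We may assume that $\mathbb EN<\infty$ on all instances constructed below.

**A prior.** Fix an integer $J$ with $256\le J\le R/(4\varepsilon)$. Let $h=4\varepsilon/\sqrt s$ and $M=J\lfloor d/s\rfloor$. Take $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Independently in each block, choose one coordinate uniformly and give it a uniform value in $\{h,2h,\dots,Jh\}$. Set all other coordinates to zero. The resulting $\beta$ satisfies A1.

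Each block has $M$ possible values, at mutual distance at least $h$. If $\|\theta-\beta\|_2\le\varepsilon$, then at least $3s/4$ blocks of $\beta$ are at distance less than $h/2$ from the corresponding blocks of $\theta$. For fixed $\theta$, this has probability at most $2^sM^{-3s/4}\le M^{-s/2}$.

Let $P_\beta$ be the law of the transcript, including the learner's randomness. Let $Q$ be any law on transcripts that does not depend on $\beta$. Apply the data-processing inequality to the event that the learner stops with $\|\hat\theta-\beta\|_2\le\varepsilon$. Since $M\ge256$, we obtain

$$\mathbb E_\beta\,\mathrm{KL}(P_\beta\|Q)\ge\tfrac12\log M^{s/2}-\log2\ge\tfrac s8\log M.\tag{14}$$

For $\|z\|_\infty\le1$, let $\mathrm{Sign}(z)$ be the product law on $\{\pm1\}^d$ with mean $z$. Bounding each coordinate's divergence by its $\chi^2$-divergence gives

$$\mathrm{KL}\big(\mathrm{Sign}(z)\,\|\,\mathrm{Sign}(0)\big)\le\|z\|_2^2.\tag{15}$$

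**The term $\kappa s(L+\log(R/\varepsilon))$.** Take $J=\lfloor R/(4\varepsilon)\rfloor$ and $\pi=4\mu/\nu\le1$. Let $\ell_t$ be the least integer $\ell\ge0$ with $\|\theta_t-\beta\|_2\le\varepsilon2^\ell$. The oracle independently draws

$$\chi_t\sim\mathrm{Bernoulli}(\pi),\qquad U_t\sim\mathrm{Sign}\big((\theta_t-\beta)/(\varepsilon2^{\ell_t})\big),$$

and returns

$$g_t=\frac{\chi_t}{\pi}\,\mu\varepsilon2^{\ell_t}U_t\ \text{ if }\ell_t\ge1,\qquad g_t=\frac{\chi_t}{\pi}\,\mu(\theta_t-\beta)\ \text{ if }\ell_t=0 .$$

The conditional mean of $g_t$ is $\mu(\theta_t-\beta)$. When $\ell_t\ge1$ we have $\varepsilon2^{\ell_t}<2\|\theta_t-\beta\|_2$. In both cases, the conditional mean of $\|g_t\|_\infty^2$ is therefore at most $4\mu\Gamma_t/\pi=\nu\Gamma_t$. So A2 and A3 hold.

Call a query *active* if $\chi_t=1$. We reveal $\chi_t$ at every query, and $(\ell_t,U_t)$ at active queries. At the first active query with $\ell_t=0$, we stop the learner and output $\theta_t$. These changes do not lower its success probability or raise its number of queries.

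To encode $\ell_t$, maintain an anchor $(\theta^*,\ell^*)$. It is initially $(0,\bar\ell)$, where $\bar\ell=\lceil\log_2(R/\varepsilon)\rceil$. After an active query with $\ell_t<\ell^*$, replace it by $(\theta_t,\ell_t)$. Then $\|\theta^*-\beta\|_2\le\varepsilon2^{\ell^*}$ at all times. At an active query, before updating the anchor, record

$$j_t=\Big\lceil\log_2\big(\|\theta_t-\theta^*\|_2/\varepsilon+2^{\ell^*}\big)\Big\rceil-\ell_t\ \ge0$$

in place of $\ell_t$. Given the past, each of $j_t$ and $\ell_t$ determines the other. There are two cases.

- If $\|\theta_t-\theta^*\|_2\ge3\varepsilon2^{\ell^*}$, then $\|\theta_t-\beta\|_2\ge\frac12(\|\theta_t-\theta^*\|_2+\varepsilon2^{\ell^*})$, so $j_t\le1$.
- Otherwise the ceiling is at most $\ell^*+2$, so $j_t\le2+\max(\ell^*-\ell_t,0)$.

The total decrease of $\ell^*$ is at most $\bar\ell$. If $N'$ is the number of active queries, it follows that $\sum j_t\le2N'+\bar\ell$. Moreover, $\mathbb EN'\le\pi\,\mathbb EN$.

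Under $Q$, draw $\chi_t\sim\mathrm{Bernoulli}(\pi)$. At active queries, independently draw $U_t\sim\mathrm{Sign}(0)$, and draw $j_t=j$ with probability $(1-e^{-1/40})e^{-j/40}$ for $j\ge0$. Stop if the decoded $\ell_t$ is nonpositive. This law does not depend on $\beta$.

Under $P_\beta$, the value $j_t$ is determined by the past. By (15), an active query contributes at most $1-\log(1-e^{-1/40})+j_t/40\le4.8+j_t/40$ to the divergence. An inactive query contributes nothing. The chain rule gives

$$\mathrm{KL}(P_\beta\|Q)\le5\pi\,\mathbb EN+\bar\ell/40 .$$

Since $J\ge256$, we have $\bar\ell\le\log_2J+4\le\frac32\log_2J$, and so $\bar\ell/40\le\frac s{16}\log M$. By (14), some $\beta$ satisfies

$$\mathbb EN\ge\frac{s\log M}{80\pi}=\frac{\kappa s\log M}{320}\ge\frac{\kappa s}{C}\Big(L+\log\frac R\varepsilon\Big).$$

**The term $\sigma^2sL/(\mu\varepsilon)^2$.** If $\sigma<3072\mu\varepsilon/\sqrt s$, this term is at most $CL$ and is covered by the bound just proved. Otherwise take $J=256$. Then $\|\beta\|_2\le1024\varepsilon$ and $\|3\mu\beta/\sigma\|_\infty\le1$. The oracle returns

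$$g_t=\mu\theta_t-\frac\sigma3U_t,\qquad U_t\sim\mathrm{Sign}(3\mu\beta/\sigma).$$

Its mean is $\mu(\theta_t-\beta)$, and $\|g_t\|_\infty\le\mu\|\theta_t-\beta\|_2+2\sigma/3$. Hence $\|g_t\|_\infty^2\le2\mu\Gamma_t+\sigma^2$, and A2 and A3 hold.

Under $Q$, draw $U_t\sim\mathrm{Sign}(0)$. By (15) and the chain rule, $\mathrm{KL}(P_\beta\|Q)\le(3072\mu\varepsilon/\sigma)^2\,\mathbb EN$. Then (14) gives $\mathbb EN\ge\sigma^2sL/(C\mu^2\varepsilon^2)$ for some $\beta$.

The larger of the two terms is at least $N^*/2$, which completes the proof. ∎

## F Proof of Corollary 6.1

In step 2 of Algorithm 1, let $c$ be a best rank-$s$ approximation of the current estimate $\theta$. Let $P$ and $P'$ project onto the orthogonal complements of the corresponding $s$-dimensional left and right singular subspaces. Define $x_{T^c}=PxP'$ and $x_T=x-PxP'$. Replace the coefficient $s$ in (2) by $2s$, and define $s(\tau)$ from the singular values $\beta_j$ of $\beta$.

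The matrix $x_T$ has rank at most $2s$. Hence (3) follows from the Schatten case of Lemma 3.1, and (4) is unchanged. Lemma 4.3 therefore holds as stated.

The proof of Lemma 4.2 needs two changes. First, the coefficient of $\|v_T\|_2$ gains a factor $\sqrt2$. The constant $10$ remains valid because $\sqrt2\|v_T\|_2+4\|v_{T^c}\|_2\le\sqrt{18}\,\|v\|_2$.

Second, (10) needs a different proof. Write the singular value decomposition as $\beta=\sum_j\beta_jy_jz_j^\top$. Since $Pc=0$,

$$\sum_j\beta_j^2\|Py_j\|_2^2=\|P\beta\|_2^2=\|Pv\|_2^2\le4\Delta^2 .$$

Likewise $\sum_j\beta_j^2\|P'z_j\|_2^2\le4\Delta^2$. The triangle and Cauchy–Schwarz inequalities now give

$$\|P\beta P'\|_1\le\sum_{\beta_j\le\tau}\beta_j+\frac1\tau\sum_j\beta_j^2\,\|Py_j\|_2\,\|P'z_j\|_2\le\tau s(\tau)+\frac{4\Delta^2}{\tau},$$

which is (10). Inequality (9) holds for the singular values, and Sections C and D apply without change. ∎
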